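# SHARP WORST-CASE ITERATION THRESHOLDS FOR SELF-REWARDING WITH LIPSCHITZ EVALUATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A self-rewarding learner changes its policy, and its evaluator changes with it. We ask how many such iterations the best possible learner needs. We use the model of Anonymous (2026): there are $K$ actions with fixed rewards and gap $\Delta$, the evaluator bias has standard deviation at most $\varepsilon$ under every policy, and bias contrasts are $L$-Lipschitz in the policy. That work found the recovery threshold $\Psi_L(\Delta)$ of one softmax update and the identification limit $\Delta/2$. For $L>0$ we treat all learners and find a third threshold $\Xi_L(\Delta)<\Psi_L(\Delta)$. With unrestricted comparisons in each iteration, the worst-case number of iterations is bounded independently of $K$ exactly when $\varepsilon<\Xi_L(\Delta)$. It is $\Theta(\log K)$ for $\Xi_L(\Delta)<\varepsilon\le\Psi_L(\Delta)$, and $\Theta(K)$ for $\Psi_L(\Delta)<\varepsilon<\Delta/2$. The lower bounds hold even if the learner sees every score exactly, while the upper bounds use only noisy on-policy comparisons. Without a reward gap, and for small $\varepsilon$, the minimax loss has three plateaus as $K\to\infty$, whose heights we determine exactly. We also prove a tradeoff between iterations and comparisons. Finally, with noise and a unique optimum, some on-policy learner always converges almost surely to the optimum if and only if $\varepsilon\le\Psi_L(\Delta)$.

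## 1 INTRODUCTION

In iterative self-rewarding, a model scores its own responses, trains on the scores, and then serves as the next judge (Yuan et al., 2024). The hope is that a judge which keeps pace with the policy allows improvement to continue. In experiments, gains often stop after a few iterations (Song et al., 2025), and evaluator errors can reinforce themselves (Tan et al., 2026).

The closest theory concerns particular updates. Fu et al. (2026) analyze an iterative scheme under realizability and margin conditions. Anonymous (2026) bounds the on-policy dispersion of evaluator bias by $\varepsilon$ and its policy sensitivity by $L$. That paper proves that a pairwise softmax update has a sharp recovery threshold $\Psi_L(\Delta)$, although the optimum remains identifiable for all $\varepsilon<\Delta/2$. It attributes the interval between these values to the update. Limits on all algorithms are known when the feedback source does not change with the policy, for example with an imperfect reward model (Huang et al., 2025), imprecise comparisons (Ajtai et al., 2016), or few rounds of adaptivity (Agarwal et al., 2017).

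Two questions remain. Can a better learner cross $\Psi_L(\Delta)$ at a reasonable cost? And how much can further iterations gain, if they are used optimally?

We answer both in the worst case over the model of Anonymous (2026), with $L>0$ and rewards in $[0,1]$. An iteration fixes one policy, and hence one evaluator, and collects any amount of feedback from it. The learner is otherwise unrestricted.

**Contributions.**

1. **Iteration complexity of recovery.** The optimal number of iterations is bounded, logarithmic in $K$, linear in $K$, or infinite. The transitions occur exactly at a new threshold $\Xi_L(\Delta)$, at $\Psi_L(\Delta)$, and at $\Delta/2$ (Theorem 1). A factor $\log\log K$ remains open at the single value $\varepsilon=\Xi_L(\Delta)$. If actions are token sequences, crossing $\Psi_L(\Delta)$ changes the cost from linear to exponential in their length.
2. **Exact plateaus.** Without a gap, and for small $\varepsilon$, $T$ iterations come within a factor $1+1/T$ of the best limiting loss attainable in $o(\log K)$ iterations. Two lower plateaus follow, and we find all three heights (Theorem 2).
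3. **Finite budgets and convergence.** We bound the number of comparisons from both sides. At $\varepsilon=\Psi_L(\Delta)$ it has order $K^3/T^2$ for noisy feedback and $\log K\lesssim T\lesssim K$ (Theorem 7). With noise and a unique optimum, $\Psi_L(\Delta)$ is also the exact limit of almost-sure on-policy convergence, for every $K\ge2$ (Theorem 8).

The model, the function $\Psi_L$, the envelope $U$ below, and the impossibility at $\Delta/2$ are due to Anonymous (2026).

## 2 SELF-REWARDING LEARNERS AND THE THREE THRESHOLDS

### 2.1 Problem Setup and Assumptions

Let $\mathcal P_K$ be the simplex on $K\ge2$ actions, with vertices $e_i$. An environment consists of rewards $r\in[0,1]^K$ and a fixed score map $s(\mu)=r+b(\mu)$ on $\mathcal P_K$. Fix $\varepsilon,L>0$. The environment is *admissible* if the following hold for all $\mu,\mu'\in\mathcal P_K$ and all $i,j$.

(A1) **Dispersion.** $\sigma_b(\mu)^2:=\min_c\sum_i\mu_i(b_i(\mu)-c)^2\le\varepsilon^2$.

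(A2) **Sensitivity.** $|(b_i-b_j)(\mu)-(b_i-b_j)(\mu')|\le L\,\mathrm{TV}(\mu,\mu')$.

It has *gap* $\Delta\in(0,1]$ if every suboptimal reward is at least $\Delta$ below the maximum. Several actions may be optimal.

In each *iteration*, a possibly randomized learner chooses a policy $\mu$ using all past observations. We consider two kinds of feedback.

- With *full feedback*, it observes $s(\mu)$ exactly.
- With *sampled feedback*, it makes finitely many comparisons. Each draws $I,J$ independently from $\mu$ and returns the pair and $Y=s_I(\mu)-s_J(\mu)+\zeta$, with $Y=0$ if $I=J$.

(A3) **Noise.** Given the past and the pair, $\zeta$ has mean zero and variance at most $\sigma^2$.

The learner finally outputs an action. It knows $K,\varepsilon,L,\sigma$ and, where relevant, $\Delta$. Budgets are hard limits on every run.

Let $T^\star(K)$ be the least number of iterations with which some learner outputs an optimal action with probability at least $2/3$, in every admissible environment with gap $\Delta$ and for every noise law. Without a gap, define the minimax loss

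$$R^\star(K,T)=\inf_{T\text{-iteration learners}}\ \sup_{\text{environments, noise}}\ \mathbb E\big[\max_i r_i-r_{\rm output}\big].$$

**Why count iterations.** A new iteration requires a new model, whereas a new comparison only queries an existing one. Full feedback can simulate noiseless batches of any size. Its lower bounds therefore cover every optimizer, parameterization, and batch size.

### 2.2 Thresholds and Main Results

Put $\omega(u)=\sqrt{u(1-u)}$. For $D\ge0$, define

$$\Psi_L(D)=\max_{0\le u\le1}\omega(u)(D-Lu)_+,$$

$$\Xi_L(D)^2=\max_{0\le p\le1}\ \min_{c\in\mathbb R}\Big\{pc^2+\int_p^1(D-Lx-c)_+^2\,dx\Big\}.\tag{1}$$

Both functions are increasing bijections of $[0,\infty)$, and $\Xi_L(D)<\Psi_L(D)<D/2$ for $D>0$. Appendix A shows that

$$\Xi_L(D)=\frac{2D^{3/2}}{5\sqrt{3L}}\qquad\text{when }L\ge 3D/5.\tag{2}$$

For $\Delta=L=1$, the three thresholds are approximately $0.231$, $0.325$, and $0.5$.

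**Theorem 1 (Iteration complexity).** *Fix $\Delta\in(0,1]$ and $\varepsilon,L>0$. Under (A1)–(A3), with either kind of feedback, the following hold.*

1. *If $\varepsilon<\Xi_L(\Delta)$, then $T^\star(K)\le2\lceil 2D/(\Delta-D)\rceil$ for all $K$, where $D=\Xi_L^{-1}(\varepsilon)$.*
2. *If $\Xi_L(\Delta)<\varepsilon\le\Psi_L(\Delta)$, then $T^\star(K)=\Theta(\log K)$. At $\varepsilon=\Xi_L(\Delta)$, it is $\Omega(\log K/\log\log K)$ and $O(\log K)$.*
3. *If $\Psi_L(\Delta)<\varepsilon<\Delta/2$, then $T^\star(K)=\Theta(K)$. More precisely,*
$$T^\star(K)=\Theta\big(\log K+(\varepsilon-\Psi_L(\Delta))K\big),$$
*with constants depending only on $\Delta$ and $L$.*
4. *If $\varepsilon\ge\Delta/2$, then $T^\star(K)=\infty$ (Anonymous, 2026).*

**Theorem 2 (Three plateaus).** *Fix $L>0$ and $0<\varepsilon\le\Xi_L(1)$. Under (A1)–(A3), with either kind of feedback,*
$$R^\star(K,T)\le(1+1/T)\,\Xi_L^{-1}(\varepsilon)\qquad\text{for all }K\ge2,\ T\ge1.$$
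*As $K\to\infty$ with $T=T(K)$,*
$$R^\star(K,T)\longrightarrow\begin{cases}\Xi_L^{-1}(\varepsilon),&1\ll T\ll\log K,\\ \Psi_L^{-1}(\varepsilon),&\log K\ll T\ll K,\\ 2\varepsilon,&K\log K\ll T.\end{cases}$$

Here $x\ll y$ means $x/y\to0$. As $\varepsilon/L\to0$, the first two heights are asymptotic to $(75L\varepsilon^2/4)^{1/3}$ and $(27L\varepsilon^2/4)^{1/3}$. Passing from the first plateau to the second then lowers the loss by only about $29\%$. Changing its order from $\varepsilon^{2/3}$ to $\varepsilon$ takes $\Omega(K)$ iterations.

## 3 TWO EVALUATORS THAT HIDE THE OPTIMUM

The first evaluator ties the optimum with a set of other actions. It breaks the tie only when the policy puts appreciable mass on that set, and then it reveals a smaller tied set. Hidden random layers are a standard tool for adaptivity lower bounds (e.g., Balkanski & Singer, 2018). The difficulty here is to satisfy (A1) and (A2) on the whole simplex with the optimal constant.

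**Layered evaluator.** Fix $D\in(0,1]$, $\tau>0$, and integers $M\ge1+1/\tau$ and $N\ge1$ with $M^N\le K$. Draw a uniformly random chain

$$\{1,\dots,K\}=S_0\supset S_1\supset\dots\supset S_N=\{i^\star\},\qquad |S_l|=M^{N-l}\quad(l\ge1).$$

Let $r=De_{i^\star}$ and $s_{i^\star}=0$. With the constant $A_*\in(0,D)$ from Lemma 9, set, for $j\in S_l\setminus S_{l+1}$,

$$s_j(\mu)=-\min\big\{D,\ \ L(\mu(S_l)-\tau)_+,\ \ D-A_*+L(\mu_{i^\star}-\tau)_+\big\}.\tag{3}$$

**Proposition 3.** *There is $\kappa=\kappa(D,L)>0$ such that every layered evaluator satisfies (A2) and*
$$\sup_\mu\sigma_b(\mu)\le\Xi_L(D)-\kappa/N+L\tau.$$
*A $T$-iteration learner with full feedback outputs $i^\star$ with probability at most $2T/N+1/M$, averaged over the chain.*

The second evaluator uses the envelope of Anonymous (2026) and its associated margin:

$$U(p)=\min_{0<u<1}\Big\{\frac{\varepsilon}{\omega(u)}+L|u-p|\Big\},\qquad a(p)=\Delta-U(p).$$

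The margin is symmetric about $1/2$. It increases strictly from $a(0)=\Delta-\Psi_L^{-1}(\varepsilon)$ to $a(1/2)=\Delta-2\varepsilon$.

**Masking evaluator.** For a nonempty set $O$ of correct actions, put

$$r=\Delta\mathbf 1_O,\qquad s(\mu)=a(\mu(O))_+\,\mathbf 1_O.\tag{4}$$

**Proposition 4.** *The masking evaluator is admissible. Let $O$ have any distribution with $\mathbb P(i\in O)\le1/C$ for all $i$, and let $p\in(0,1/2]$. With independent $N(0,\sigma^2)$ noise, $\sigma>0$, a learner using $T$ iterations and $n$ comparisons outputs an element of $O$ with probability at most*
$$\frac{1+T/p}{C}+a(p)_+\sqrt{\frac{n}{2\sigma^2C}}.$$
*If $a(p)\le0$, the bound $(1+T/p)/C$ holds even with full feedback.*

Above $\Psi_L(\Delta)$ we have $a(0)<0$. The scores then stay flat until the policy already gives the correct actions a fixed positive mass.

## 4 WHY THE THRESHOLDS ARE ATTAINED

Both upper bounds apply (A1) at a policy that the learner need not visit, and use (A2) to carry observed errors to it.

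### 4.1 Accumulation makes successive errors add up

Start from the uniform policy $\mu_0$. In iteration $t=0,\dots,T-1$, select an action $j_t$ of nearly highest score at

$$\mu_t=(1-t\delta)\mu_0+\delta\sum_{l<t}e_{j_l}.\tag{5}$$

This is a linear-schedule variant of conservative policy iteration (Kakade & Langford, 2002).

**Lemma 5 (Accumulation).** *Let $D=\Xi_L^{-1}(\varepsilon)$. There are $\delta\in(0,1/T)$ and a probability vector $(w_t)_{t<T}$, depending only on $\varepsilon,L,T$, with the following property. In any admissible environment, if $s_{j_t}(\mu_t)\ge\max_is_i(\mu_t)-\gamma$ for all $t$, then*
$$\sum_{t<T}w_t\big(\max_ir_i-r_{j_t}\big)\le(1+1/T)D+\gamma.$$

Each poor selection is overrated when it is made, and sensitivity limits how quickly that error can fade. Because (5) retains the selections, their errors all contribute to the dispersion of a single policy. The integral in (1) measures this contribution.

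### 4.2 The optimum cannot rank near the bottom

Anonymous (2026) shows that, up to $\Psi_L(\Delta)$, the optimum scores above the policy average. That fact alone might exclude only one action per iteration. We need a bound on rank. Let $u^\circ\in(0,1/2)$ minimize $\varepsilon/\omega(u)+Lu$.

**Lemma 6 (Rank bound).** *Consider an admissible environment with gap $\Delta$. Let $\mu$ be uniform on a group of $h\ge2$ actions containing an optimal action, and let $i$ be its highest-scoring optimal action. Put $u=\max\{u^\circ,1/h\}$. Then more than $uh$ members $j$ of the group are optimal or satisfy*
$$s_j(\mu)\le s_i(\mu)-a(1/h).$$

Whenever $a(1/h)>0$, a fixed fraction of the group can safely be discarded. Up to and including $\Psi_L(\Delta)$, this works for groups of every size. Beyond that threshold it works only for groups of bounded size, which explains the jump from $\log K$ to $K$.

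## 5 COMPARISONS, CONVERGENCE, AND LARGE RESPONSE SETS

### 5.1 Trading iterations against comparisons

Put $G=1+2\varepsilon+L$ and $V=G^2+\sigma^2$.

**Theorem 7 (Finite budgets).** *Assume (A1)–(A3), gap $\Delta$, and sampled feedback. Let $p\in(0,1/2]$.*

1. *If $a(p)>0$ and $\beta\in(0,1)$, some learner finds an optimal action with probability at least $1-\beta$, using*
$$O(pK+\log K)\ \text{iterations and}\ \ O\big(VK\log(2/\beta)/a(p)^2\big)\ \text{comparisons}.$$
*The constants depend only on a positive lower bound for $\varepsilon/L$.*
2. *If $K\ge6$ and $\sigma>0$, a learner that always has success probability at least $2/3$, using at most $pK/6$ iterations and $n$ comparisons, must have $n\,a(p)_+^2\ge2\sigma^2K/9$.*

At $\varepsilon=\Psi_L(\Delta)$ we have $a(p)\le Lp$, with equality for $p\le u^\circ$. Take $p$ proportional to $T/K$ in both parts. For fixed $\Delta,L,\sigma>0$ and a sufficiently large constant $c_1$, the optimal number of comparisons is then

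$$\Theta(K^3/T^2)\qquad\text{for }c_1\log K\le T\le K/12.$$

Taking $p=1/2$ gives $O(K)$ comparisons for every fixed $\varepsilon<\Delta/2$, under finite variance and bounded rewards. The identification bound of Anonymous (2026) is $O(K^2\log K)$ under sub-Gaussian noise.

### 5.2 Almost-sure convergence

An *on-policy learner* runs forever. In round $t$ it chooses $\pi_t\in\mathcal P_K$ and receives one sampled comparison, evaluated at $\pi_t$.

**Theorem 8 (Convergence threshold for all learners).** *Fix $K\ge2$ and $L,\sigma>0$. Consider admissible environments with gap $\Delta$ and a unique optimum $i^\star$, under (A3).*

1. *If $\varepsilon\le\Psi_L(\Delta)$, one on-policy learner, which knows only $K$, satisfies $\pi_t\to e_{i^\star}$ almost surely in all of them.*
2. *If $\varepsilon>\Psi_L(\Delta)$, no on-policy learner does. Any learner that succeeds almost surely in all noiseless cases converges to a suboptimal vertex with positive probability in some noisy case. For a fixed learner, this probability can be made to tend to one as $\sigma\to\infty$.*

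The boundary failure with four actions found by Anonymous (2026) can therefore be removed by changing the learner. Failure above the boundary cannot. The balanced-query method of that paper avoids it by evaluating at policies other than the actor's.

### 5.3 Large response sets

Suppose the learner has a base policy giving optimal actions mass at least $1/C$. Then the orders in Theorem 1 hold with $C$ in place of $K$, in the worst case over all finite action sets. For the upper bounds, draw $\lceil2C\rceil$ actions from the base policy. They miss every optimum with probability below $1/6$, and our learners can be run on them with failure probability $1/6$. For the lower bounds, take the uniform policy on $\lfloor C\rfloor$ actions.

Proposition 4 also allows any known distribution of correct sets. Above $\Psi_L(\Delta)$, structure in a binary task cannot avoid the $\Omega(C)$ cost as long as each single action is correct with probability at most $1/C$.

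## 6 DISCUSSION AND CONCLUSION

The threshold $\Psi_L(\Delta)$ was discovered for one softmax update, but it constrains every learner in this model. It separates logarithmic from linear iteration complexity, and it is the limit of almost-sure on-policy convergence under noise. The new threshold $\Xi_L(\Delta)$ determines when a bounded number of iterations suffices.

These are worst-case results, and a particular evaluator may be much more helpful. The upper bounds require (A1)–(A2) on the closed simplex, the ability to form mixture policies, and a number of comparisons at least linear in $K$ or $C$. We do not determine the loss between the plateaus, or the exact order of $T^\star$ at $\varepsilon=\Xi_L(\Delta)$.

## A SCALAR GEOMETRY AND SCORE ESTIMATION

### A.1 The saddle point behind $\Xi_L$

For $D>0$, put

$$H(p,A)=p(A-Lp)_+^2+\int_0^{1-p}(D-A-Lv)_+^2\,dv.$$

**Lemma 9.** *There are $p_*\in(0,1)$ and $A_*\in(Lp_*,D)$ such that*
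$$H(p,A_*)\le H(p_*,A_*)=\Xi_L(D)^2\qquad(0\le p\le1),$$
*with strict inequality for $p>p_*$. With $c_*=A_*-Lp_*$,*
$$p_*c_*=\int_{p_*}^1(D-Lx-c_*)_+\,dx.\tag{6}$$
*Moreover, $\Xi_L$ is an increasing bijection of $[0,\infty)$, $\Xi_L(D)<\Psi_L(D)$, and (2) holds.*

*Proof.* Substitute $A=c+Lp$. A negative $c$ never improves on $c=0$, either in (1) or in $H$. Hence $\Xi_L(D)^2=\max_p\min_{A\in\mathbb R}H(p,A)$.

As a function of $A$, $H$ is convex and continuously differentiable. It is nonincreasing for $A\le0$ and nondecreasing for $A\ge D$, so we may restrict $A$ to $[0,D]$. For such $A$,

$$\partial_pH=(A-Lp)_+(A-3Lp)-(D-A-L(1-p))_+^2.$$

This derivative decreases strictly up to $A/(3L)$, is negative between $A/(3L)$ and $A/L$, and is nonpositive afterwards. Thus $H$ is quasi-concave in $p$. A continuous function on a product of compact intervals, quasi-concave in the first variable and convex in the second, has a saddle point (Sion, 1958). Call it $(p_*,A_*)$.

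The saddle value is positive, because $H(p,A)=0$ with $0<p<\min\{1,D/L\}$ would require $D\le A\le Lp$. Since $H(0,D)=H(1,0)=0$, we get $0<p_*<1$. Stationarity in $A$ gives

$$p_*(A_*-Lp_*)_+=\int_0^{1-p_*}(D-A_*-Lv)_+\,dv.$$

Both sides are positive, since otherwise $H(p_*,A_*)=0$. This proves $Lp_*<A_*<D$ and (6). Stationarity in $p$ now forces $p_*\le A_*/(3L)$. The sign pattern of $\partial_pH$ gives the strict inequality for $p>p_*$.

The function $\sqrt H$ is 1-Lipschitz in $D$, so $\Xi_L$ is continuous. Also $\Xi_L(0)=0$, and $p=1/2$ gives $\Xi_L(D)\ge(D-L)/2$. For $D'>D$, keep $p=p_*$ and minimize over $A$ with parameter $D'$. The integral term is positive at the minimizer, by the same stationarity argument. Replacing $D'$ by $D$ strictly lowers it, so $\Xi_L(D')>\Xi_L(D)$.

Put $z=D-Lp_*>0$ and take $c=(1-p_*)z$ in (1). Then

$$\Xi_L(D)^2<p_*(1-p_*)^2z^2+(1-p_*)p_*^2z^2=p_*(1-p_*)z^2\le\Psi_L(D)^2.$$

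Finally, let $L\ge3D/5$. Both partial derivatives vanish at $(p,A)=(D/(5L),3D/5)$. By convexity in $A$ and the sign pattern in $p$, this is a saddle point. Its value is $4D^3/(75L)$. □

### A.2 The envelope

The function $U$ is $L$-Lipschitz and symmetric about $1/2$, and $\omega U\le\varepsilon$. Since $1/\omega$ is strictly convex with its minimum at $1/2$, the point $u^\circ$ is unique and increases with $\varepsilon/L$. For $q\le1/2$, no $u<q$ improves on $u=q$ in the definition of $U(q)$. Convexity then gives

$$U(q)=\frac{\varepsilon}{\omega(u)}+L(u-q),\qquad u=\max\{q,u^\circ\}.\tag{7}$$

Hence $U$ decreases strictly on $[0,1/2]$, and $U(1/2)=2\varepsilon$. By definition, $\Psi_L(D)\le\varepsilon$ if and only if $D\le U(0)$. Thus $U(0)=\Psi_L^{-1}(\varepsilon)$.

We repeatedly use the following consequence of the law of total variance and (A1). For policies $\rho,\rho'$ and $\nu=u\rho+(1-u)\rho'$,

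$$\omega(u)\,|\langle\rho-\rho',b(\nu)\rangle|\le\varepsilon.\tag{8}$$

In particular, $|b_i-b_j|\le2\varepsilon$ at the balanced policy $(e_i+e_j)/2$. By (A2), all score contrasts are then bounded by $G$.

### A.3 Estimating scores within one iteration

**Lemma 10.** *Let $w$ be the smallest positive weight of $\mu$, and let $\gamma\in(0,1]$ and $\beta\in(0,1/2]$. From $O(V\log(1/\beta)/(w\gamma^2))$ comparisons one can estimate $s_i(\mu)-\langle\mu,s(\mu)\rangle$ for all $i$ in the support. Given the past, each estimate has error below $\gamma$ with probability at least $1-\beta$.*

*Proof.* The variable $Y\mathbf 1_{\{I=i\}}/\mu_i$ has the required conditional mean, and its conditional second moment is at most $V/w$. By Chebyshev's inequality, its average over a block of $\lceil16V/(w\gamma^2)\rceil$ comparisons errs by $\gamma$ or more with conditional probability at most $1/16$. The median of an odd number $k$ of block averages therefore fails with probability at most $2^k16^{-k/2}=2^{-k}$. □

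We clip estimates to $[-G,G]$. With enough comparisons, the largest error over the support can be made arbitrarily small, both with high probability and in expectation.

## B LOWER BOUNDS

### B.1 Proof of Proposition 3

**Sensitivity.** For policies $\mu,\mu'$, put $z_l=\mu'(S_l)-\mu(S_l)$. Let $z_-$ and $z_+$ be the smallest and largest of these numbers. Since $z_0=0$, we have $z_-\le0\le z_+$. The sets are nested, so $z_+-z_-$ is the absolute change in the mass of one set. It is therefore at most $\mathrm{TV}(\mu,\mu')$.

Each term in the minimum (3) changes by an amount in $[Lz_-,Lz_+]$. So does the minimum, and so does $-s_{i^\star}=0$. Every contrast thus changes by at most $L(z_+-z_-)$, which proves (A2).

**Dispersion.** Replacing $\tau$ by zero changes each score by at most $L\tau$, and hence changes $\sigma_b$ by at most $L\tau$. We may therefore take $\tau=0$.

Put $p=\mu_{i^\star}$, $x_l=\mu(S_l)$, and $c=(A_*-Lp)_+$. Then $b_{i^\star}+D=0$, and $b_j+D=\max\{c,D-Lx_l\}$ on $S_l\setminus S_{l+1}$. Let $\varphi(x)=(D-A_*-L(x-p))_+^2$. Center $b+D$ at $c$ and use $c\ge A_*-Lp$ to obtain

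$$\sigma_b(\mu)^2\le pc^2+\sum_{l<N}(x_l-x_{l+1})\varphi(x_l)\le pc^2+\int_p^1\varphi=H(p,A_*).\tag{9}$$

The second inequality holds because the sum is a right-endpoint Riemann sum of a nonincreasing function.

Set $p_1=(1+p_*)/2$. For $p\ge p_1$, Lemma 9 and compactness put $H(p,A_*)$ below $\Xi_L(D)^2$ by a fixed positive amount. For $p\le p_1$, let $\ell=\min\{1-p_1,(D-A_*)/(2L)\}$. On $[p,p+\ell]$ we have $\varphi'\le-L(D-A_*)$. The partition cuts this interval into at most $N$ pieces, of lengths $\ell_k$. The Riemann sum thus falls short of the integral by at least

$$\tfrac12L(D-A_*)\sum_k\ell_k^2\ge\frac{L(D-A_*)\ell^2}{2N}.$$

In both cases $\sigma_b^2\le\Xi_L(D)^2-\kappa'/N$ for some $\kappa'(D,L)>0$. Take $\kappa=\kappa'/(2\Xi_L(D))$.

**Information.** When the learner chooses $\mu$, reveal further sets of the chain one at a time. Stop as soon as the last revealed set $S_l$ has $\mu(S_l)\le\tau$, or $l=N$.

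The revealed sets determine $s(\mu)$. This is clear if $l=N$. If $\mu(S_l)\le\tau$, all scores on $S_l$ vanish and $(\mu_{i^\star}-\tau)_+=0$, so the remaining scores depend only on $S_0,\dots,S_l$.

Given the learner's random seed, the last revealed index is a stopping time for the chain. The unrevealed part therefore remains uniform. If an iteration starts at index $l$, Markov's inequality gives $\mathbb P(\mu(S_{l+k})>\tau)\le M^{-k}/\tau$, conditionally on the past. The expected number of sets revealed in that iteration is at most

$$1+\sum_{k\ge1}M^{-k}/\tau\le2.$$

The whole chain is thus revealed within $T$ iterations with probability at most $2T/N$. Otherwise, $i^\star$ is conditionally uniform on at least $M$ actions. □

### B.2 Proof of Proposition 4

The bias in (4) is $-\min\{\Delta,U(\mu(O))\}\mathbf 1_O$. Its dispersion is at most $\omega(\mu(O))U(\mu(O))\le\varepsilon$. It satisfies (A2) because $U$ is $L$-Lipschitz.

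We use a change of measure in the style of Auer et al. (2002). Let $P_O$ be the law of the run under (4), and $P_0$ its law when all scores vanish. Let $P'_O$ be its law when the scores follow (4) if $\mu(O)\le p$ and vanish otherwise.

Let $E_O$ be the event that the output lies in $O$ or some iteration has $\mu(O)>p$. The laws $P_O$ and $P'_O$ agree on its complement, so $P_O(E_O)=P'_O(E_O)$. Under $P_0$ the run is independent of $O$. Markov's inequality and a union bound give

$$\mathbb E_O\,P_0(E_O)\le\frac1C+\frac{T}{pC}.$$

A comparison contributes to $\mathrm{KL}(P_0\|P'_O)$ only if its pair meets $O$, and it then contributes at most $a(p)_+^2/(2\sigma^2)$. A fixed pair meets $O$ with probability at most $2/C$. The chain rule yields

$$\mathbb E_O\,\mathrm{KL}(P_0\|P'_O)\le\frac{n\,a(p)_+^2}{\sigma^2C}.$$

Pinsker's and Jensen's inequalities give the stated bound. If $a(p)\le0$, then $P'_O=P_0$ under any feedback, which proves the last claim. □

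## C UPPER BOUNDS

### C.1 Proof of Lemma 5

Take $p=p_*$ and $c=c_*$ from Lemma 9 for $D=\Xi_L^{-1}(\varepsilon)$. Define $f=-c$ on $[0,p]$ and $f(x)=(D-Lx-c)_+$ on $(p,1]$. By that lemma,

$$\int_0^1f=0,\qquad\int_0^1f^2=\varepsilon^2,\qquad\int_p^1f(x)(D-Lx)\,dx=\int_p^1f^2+pc^2=\varepsilon^2.\tag{10}$$

Put $\bar x=\min\{1,(D-c)/L\}>p$ and $\delta=(\bar x-p)/T$, so that $L\delta\le D/T$. Let $I_t=(\bar x-(t+1)\delta,\ \bar x-t\delta]$ and $w_t=\int_{I_t}f/(pc)$. The function $f$ vanishes on $(\bar x,1]$, so (6) shows that the weights sum to one.

Fix an optimal action $i^\star$ and label each $x\in[0,1]$ by an action $j(x)$. Use $i^\star$ on $[0,p]$, use $j_t$ on $I_t$, and divide $(\bar x,1]$ equally among all actions. The label of a uniform point has law

$$\nu=pe_{i^\star}+\delta\sum_{t<T}e_{j_t}+(1-\bar x)\mu_0.$$

The policies $\nu$ and $\mu_t$ share a component of mass $t\delta+1-\bar x$. For $x\in I_t$ it follows that

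$$\mathrm{TV}(\nu,\mu_t)\le\bar x-t\delta\le x+\delta.$$

Write $g(x)=r_{i^\star}-r_{j(x)}$ and $B(x)=(b_{j(x)}-b_{i^\star})(\nu)$. The choice of $j_t$ gives $(b_{j_t}-b_{i^\star})(\mu_t)\ge r_{i^\star}-r_{j_t}-\gamma$. By (A2),

$$B(x)\ge g(x)-\gamma-L\delta-Lx\qquad(p<x\le\bar x).$$

Also $B=0$ on $[0,p]$, and (A1) bounds the standard deviation of $B$ on $[0,1]$ by $\varepsilon$. Since $f$ has mean zero, Cauchy–Schwarz gives

$$\int_p^{\bar x}f(x)\big(g(x)-\gamma-L\delta-Lx\big)\,dx\le\int_0^1fB\le\varepsilon^2.$$

Subtract the last identity in (10) to get $\int_p^{\bar x}f\,(g-D-\gamma-L\delta)\le0$. Divide by $pc$. □

### C.2 Proof of Lemma 6

Put $q=1/h$. Let $O$ be the set of optimal members of the group. Let $S$ consist of the suboptimal members with $s_j(\mu)>s_i(\mu)-a(q)$. We must show that $\mu(S)<1-u$.

For $k\in O$ and $j\in S$, the gap and the choice of $i$ give

$$(b_j-b_k)(\mu)>\Delta-a(q)=U(q).$$

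Suppose $\mu(S)\ge1-u$, so that $q\le\mu(O)\le u$. The policy $\nu=u\,\mu(\cdot\mid O)+(1-u)\,\mu(\cdot\mid S)$ can exceed $\mu$ only on $O$. Hence $\mathrm{TV}(\mu,\nu)=u-\mu(O)\le u-q$. By (A2) and (7), $(b_j-b_k)(\nu)>\varepsilon/\omega(u)$ for all such $j,k$. This contradicts (8). □

### C.3 Proof of Theorem 7

Part 2 follows from Proposition 4 with a uniform singleton $O$ and $C=K$. The first term of that bound is at most $1/3$, so the second must be at least $1/3$.

For part 1 we adapt median elimination (Even-Dar et al., 2006). Proceed in sweeps $l=0,1,\dots$ until one action remains. If $m\ge2$ actions remain, put

$$h=\min\{m,\lfloor1/p\rfloor\},\qquad u=\max\{u^\circ,1/h\},\qquad k=\lfloor uh\rfloor\ge1.$$

Form $\lfloor m/h\rfloor$ disjoint groups of size $h$ and retain any leftover actions. Spend one iteration on the uniform policy of each group. Apply Lemma 10 with accuracy $a(p)/2$ and failure probability $\beta_l=\beta2^{-l}/6$. Discard the $\lceil k/2\rceil$ members with the lowest estimates.

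**Correctness.** Fix a group containing an optimal action, and let $i$ be as in Lemma 6. Since $p\le1/h\le1/2$, we have $a(1/h)\ge a(p)$. The lemma supplies a set $W$ of $k+1$ members, including $i$, each of which is optimal or scores at least $a(p)$ below $i$.

By Markov's inequality, with probability at least $1-3\beta_l$ the estimate for $i$ is accurate and at most $\lfloor k/2\rfloor$ other estimates in $W$ are inaccurate. Suppose that, on this event, all optimal members were discarded. Every accurately estimated member of $W$ is optimal or has an estimate below that of $i$, so it would also be discarded. There are at least $\lceil k/2\rceil+1$ such members, which is impossible. Some optimal action therefore survives all sweeps with probability at least $1-\sum_l3\beta_l=1-\beta$.

**Cost.** The groups cover at least half of the remaining actions, and $\lceil k/2\rceil\ge u^\circ h/4$. Sweep $l$ thus starts with $m_l\le K(1-u^\circ/8)^l$ actions, and there are $O(\log K)$ sweeps. Sweep $l$ uses at most $1+2pm_l$ iterations and $O(Vm_l\log(1/\beta_l)/a(p)^2)$ comparisons. Summing over $l$ proves both bounds. □

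## D PROOFS OF THE MAIN THEOREMS

We prove upper bounds with sampled feedback and lower bounds with full feedback. Each bound then holds for both.

### D.1 Proof of Theorem 1

Write $\Xi=\Xi_L(\Delta)$ and $\Psi=\Psi_L(\Delta)$.

**Bounded regime.** If $\varepsilon<\Xi$, then $D<\Delta$. Apply Lemma 5 with $T=\lceil2D/(\Delta-D)\rceil$ and $\gamma=(\Delta-D)/4$. The policies (5) have full support, so Lemma 10 provides the required selections with any desired confidence. Their weighted loss is below $\Delta$, and hence one of them is optimal.

At a balanced policy, an optimal action outscores a suboptimal one by at least $\Delta-2\varepsilon>0$. A knockout tournament among the selections therefore finds an optimal action in at most $T-1$ further iterations.

**Other upper bounds.** Let $u_0$ be the value of $u^\circ$ at $\varepsilon=\Psi$, so that $\Delta=\Psi/\omega(u_0)+Lu_0$. For $\Psi\le\varepsilon<\Delta/2$ and $p\le u_0$, taking $u=u_0$ in the definition of $U$ gives

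$$a(p)\ge Lp-\frac{\varepsilon-\Psi}{\omega(u_0)}.$$

Choose $p=1/K+(\varepsilon-\Psi)/(L\omega(u_0))$ if this is at most $u_0$, and $p=1/2$ otherwise. In both cases $a(p)>0$ and $pK=O(1+(\varepsilon-\Psi)K)$. Theorem 7 gives the required bound. The case $\varepsilon=\Psi$ also covers all smaller $\varepsilon$.

**Logarithmic lower bounds.** Apply Proposition 3 with

$$D=\Delta,\qquad M=\max\{3,\lceil1+1/\tau\rceil\},\qquad N=\lfloor\log K/\log M\rfloor.$$

Success probability $2/3$ requires $T\ge N/6$. If $\varepsilon>\Xi$, the choice $\tau=(\varepsilon-\Xi)/L$ is admissible and gives $N=\Omega(\log K)$. If $\varepsilon=\Xi$, take $\tau=\kappa/(L\log K)$. This is admissible because $N\le\log K$, and it gives $N=\Omega(\log K/\log\log K)$.

**Linear lower bound.** Let $\Psi<\varepsilon<\Delta/2$. Since $1/\omega\ge2$, we have $U(0)\ge\Delta+2(\varepsilon-\Psi)$. Thus $a(p)\le Lp-2(\varepsilon-\Psi)$. Take $p=2(\varepsilon-\Psi)/L$, which is below $1/2$ because $a(1/2)>0$. Proposition 4 with a uniform singleton gives $T\ge p(2K/3-1)$. Combine this with the logarithmic lower bound at $\varepsilon=\Psi$, which applies to all larger $\varepsilon$.

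**Impossibility.** If $\varepsilon\ge\Delta/2$, the environments $r=\Delta e_i$, $s\equiv0$ are admissible and indistinguishable. In one of them the success probability is at most $1/K$. □

### D.2 Proof of Theorem 2

**First plateau.** Lemmas 5 and 10 give the uniform upper bound: output $j_t$ with probability $w_t$, and let the estimation error and failure probability tend to zero.

For the lower bound, fix $0<D<\Xi_L^{-1}(\varepsilon)$ and $\tau=(\varepsilon-\Xi_L(D))/L$. Take a large fixed $M$ and $N=\lfloor\log K/\log M\rfloor$. Proposition 3 gives

$$R^\star\ge D(1-2T/N-1/M).$$

When $T\ll\log K$, let $K\to\infty$, then $M\to\infty$, and finally $D\uparrow\Xi_L^{-1}(\varepsilon)$.

**Second plateau.** We use exponential weights, the full-information baseline of Anonymous (2026). For any $m$ gain vectors $g_t\in[-G,G]^K$, its full-support distributions $q_t$, with a suitable step size, satisfy

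$$\frac1m\sum_t\big(g_{t,i}-\langle q_t,g_t\rangle\big)\le G\sqrt{\frac{2\log K}{m}}\qquad\text{for all }i\tag{11}$$

(Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). We run it on the clipped estimates from Lemma 10. Then (11) holds for the true gains in expectation, up to an arbitrarily small error.

For any $\mu$, apply (8) to $ue_{i^\star}+(1-u)\mu$, which is within distance $u$ of $\mu$. Using (A2) and minimizing over $u$ gives $\langle\mu-e_{i^\star},b(\mu)\rangle\le U(0)$. Equivalently,

$$r_{i^\star}-\langle\mu,r\rangle\le s_{i^\star}(\mu)-\langle\mu,s(\mu)\rangle+U(0).$$

Use $q_t$ as the policy in iteration $t$, with its centered scores as gains. Output a draw from a uniformly chosen $q_t$. By (11),

$$R^\star\le\Psi_L^{-1}(\varepsilon)+G\sqrt{2\log K/T}.$$

Conversely, for $0<D<U(0)$ choose $p\in(0,1/2]$ with $U(p)\ge D$. Proposition 4 with gap $D$ gives $R^\star\ge D(1-(1+T/p)/K)$. When $T\ll K$, let $K\to\infty$ and then $D\uparrow U(0)$.

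**Third plateau.** Let $c_{ij}=(s_i-s_j)((e_i+e_j)/2)$. This matrix is antisymmetric, and $r_i-r_j\le c_{ij}+2\varepsilon$. Following Grigoriadis & Khachiyan (1995), run $m=\lfloor T/K\rfloor$ steps of exponential weights. At step $t$, draw $J_t\sim q_t$ and use the gains $g_{t,i}=c_{iJ_t}$. Each step costs $K-1$ iterations.

Antisymmetry gives $\mathbb E\langle q_t,g_t\rangle=0$. Outputting a uniformly chosen $J_t$ therefore yields

$$R^\star\le2\varepsilon+G\sqrt{2\log K/m}.$$

The indistinguishable environments $r=2\varepsilon e_i$, $s\equiv0$ give $R^\star\ge2\varepsilon(1-1/K)$. All rewards used in this proof lie in $[0,1]$, because $2\varepsilon<\Psi_L^{-1}(\varepsilon)<\Xi_L^{-1}(\varepsilon)\le1$. □

## E PROOF OF THEOREM 8

### E.1 Convergence up to the threshold

Let $\varepsilon\le\Psi_L(\Delta)$. Applying (8) and (A2) along an edge gives, for $j\ne i^\star$ and $0<p<1$,

$$(s_{i^\star}-s_j)\big(pe_{i^\star}+(1-p)e_j\big)\ge a(p)>a(0)\ge0.\tag{12}$$

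The learner holds a candidate $\ell$ and works in epochs $k=1,2,\dots$. In epoch $k$ it cycles through the actions $j\ne\ell$, making one comparison at $(ke_\ell+e_j)/(k+1)$ for each.

Let $W_{j,n}$ be the sum of $Y\mathbf 1_{\{I=\ell,J=j\}}$ over the first $n$ cycles. Its increments have conditional second moment at most $V$. Their conditional mean is a constant $m_j$ with the sign of $s_\ell-s_j$ at that policy. The epoch ends at the first $n$ for which one of the following holds.

- Some $W_{j,n}<-kn^{3/4}$. The learner then moves to the next candidate in cyclic order.
- All $W_{j,n}>kn^{3/4}$. The learner then keeps its candidate.

By (12), $m_{i^\star}<0$ if $\ell\ne i^\star$, and all $m_j>0$ if $\ell=i^\star$. The martingale strong law shows that every epoch ends almost surely. Kolmogorov's maximal inequality on dyadic blocks gives

$$\mathbb P\big(\exists j,n:\ |W_{j,n}-nm_j|>kn^{3/4}\big)\le K\sum_{l\ge0}\frac{2^{l+1}V}{k^22^{3l/2}}\le\frac{7KV}{k^2}.$$

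Outside this event, the epoch keeps its candidate exactly when $\ell=i^\star$. By Borel–Cantelli, this is true of all but finitely many epochs. The candidate is therefore eventually $i^\star$, and its weight $k/(k+1)$ tends to one.

### E.2 Impossibility above the threshold

Let $\varepsilon>\Psi_L(\Delta)$. There is $p_0>0$ with $a\le0$ on $[0,p_0]\cup[1-p_0,1]$. Let $\mathcal E_1$ and $\mathcal E_2$ be the masking environments with $O=\{1\}$ and $O=\{2\}$. In both, all scores vanish whenever $\mu_1\ge1-p_0$.

We may assume that the learner converges almost surely to $e_1$ in noiseless $\mathcal E_1$, since otherwise it already fails. In that run, the number $Z$ of rounds with $\pi_{t,1}<1-p_0$ is almost surely finite.

We choose the noise in $\mathcal E_2$ by the compensation idea of Bahadur & Savage (1956). For the current policy and pair, let $y$ be the mean contrast in $\mathcal E_1$ minus that in $\mathcal E_2$. Then $|y|\le2\Delta$. Put $\lambda=\sigma^2/(\sigma^2+4\Delta^2)$ and use an independent coin to set

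$$\zeta=\begin{cases}y&\text{with probability }\lambda,\\ -\lambda y/(1-\lambda)&\text{with probability }1-\lambda.\end{cases}$$

This noise has mean zero and variance $y^2\lambda/(1-\lambda)\le\sigma^2$, so (A3) holds.

Couple the two runs with the same learner randomness and pair draws. Whenever $\pi_{t,1}\ge1-p_0$, we have $y=0$ and the observations agree. The runs therefore agree forever if the coin gives its first outcome in each of the $Z$ other rounds of the noiseless run. The coins are independent of that run, so

$$\mathbb P_{\mathcal E_2}(\pi_t\to e_1)\ge\mathbb E_{\mathcal E_1}\big[\lambda^Z\big]>0.$$

Action 1 is suboptimal in $\mathcal E_2$. For a fixed learner, dominated convergence shows that the right side tends to one as $\sigma\to\infty$. □
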